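# Sweeps and random updates are incomparable for anti-monotone coupling-from-the-past

Claude

*Autonomous unpublished manuscript*

**Abstract**

Häggström and Nelander asked whether their exact sampler for anti-monotone systems becomes faster if the locations are updated in a deterministic sweep instead of at random. We show that the change can gain or lose an exponential factor, whichever fixed order the sweep uses. For every activity $a>0$ we construct hard-core models on graphs of bounded degree (depending on $a$) with $\Theta(n)$ vertices, on which every sweep needs $O(n\log n)$ updates and random updating needs $e^{\Omega(n)}$. On a second such family the roles are reversed. In all these cases the Gibbs sampler itself mixes in $O(n\log n)$ updates.

*Keywords:* coupling-from-the-past, hard-core model, systematic scan, contact process.

## 1. Introduction

Anyone who runs a Gibbs sampler must decide in which order to visit the locations. The two usual schemes are *random updating*, where each location is chosen uniformly and independently, and a *sweep*, where one fixed ordering of the locations is repeated. The choice can change the mixing time by a polynomial factor (ROBERTS and ROSENTHAL 1 2015; HE *et al.* 2016). GAITONDE and MOSSEL (2024) proved that it can do no more: each mixing time is bounded by a polynomial in the other, the number of locations, and the logarithm of the reciprocal of the smallest positive probability.

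For monotone systems, PROPP and WILSON (1996) showed that the running time of coupling-from-the-past is within a logarithmic factor of the mixing time. The updating scheme therefore has at most a polynomial effect on their algorithm too. See also PERES and WINKLER (2013) for comparisons that exploit monotonicity.

HÄGGSTRÖM and NELANDER (1998), building on an idea of KENDALL (1998), extended the algorithm to anti-monotone systems such as the hard-core model. On bipartite graphs they showed that the extension is equivalent to the monotone algorithm, so the preceding comparison applies there. They used random updating, and closed their paper by asking whether a sweep would reduce the running time.

We show that on general graphs neither scheme can replace the other. There are hard-core models on which even the worst sweep is exponentially faster than random updating, and others on which even the best sweep is exponentially slower.

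The anti-monotone algorithm is an instance of a bounding chain (HÄGGSTRÖM and NELANDER 1999; HUBER 2004). It is a familiar observation that such chains can slow down for reasons unrelated to the target distribution. HUBER *et al.* (2012) study this "artificial phase transition" for point processes, and PÉRON and BUDZYNSKI (2026) give numerical evidence of it for spin glasses. Our proof identifies such a transition with that of the contact process, and places all sweeps on one side of it and random updating on the other. One ingredient is the way a sweep moves a hard-core particle around a complete graph. This is the example of Roberts and Rosenthal, also used by Gaitonde and Mossel.

To state the result, recall that the hard-core measure with activity $a$ on a graph $G=(V,E)$ gives each independent set $\xi$ probability proportional to $a^{|\xi|}$. Let $T_*$ be the least number of updates that the anti-monotone algorithm must go back in order for its upper and lower processes to agree at time 0. With the usual doubling of the starting time, the total number of updates is within a factor 4 of $T_*$.

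**Theorem 1.1.** *Fix $a>0$. There are constants $c,C>0$ and two sequences $G_n$, $G_n'$ of connected interval graphs, with bounded degrees and $\Theta(n)$ vertices, such that the following holds for the hard-core model with activity $a$ and all large $n$.*

*(a) On $G_n$, every sweep has $E\,T_*\le Cn\log n$, while random updating has $P(T_*\le e^{cn})\le e^{-cn}$.*

*(b) On $G_n'$, random updating has $E\,T_*\le Cn\log n$, while every sweep has $P(T_*\le e^{cn})\le e^{-cn}$.*

*(c) On both graphs, under random updating and under every sweep, the Gibbs sampler mixes in at most $Cn\log n$ updates.*

Section 2 describes the graphs and reduces Theorem 1.1 to two inequalities for a quantity attached to a finite graph. Section 3 proves the inequalities, and Section 4 proves the reduction.

## 2. The algorithm and the graphs

### 2.1. A three-valued process

Put $p=a/(1+a)$ and $q=1-p$. We work in continuous time. Under random updating, the vertices are updated at the points of independent rate 1 Poisson processes. Under a sweep, $v$ is updated at the times $\theta_v+\mathbb Z$, where the $\theta_v\in(0,1)$ are distinct. The word *scheme* will always mean one of these.

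Each update carries an independent *mark*, equal to 1 with probability $p$ and to 0 otherwise. Let $M_t(v)$ be the latest mark of $v$ at time $t$.

We encode the upper and lower processes as one process $X_t\in\{0,1,?\}^V$, with ? where they differ. The algorithm of Häggström and Nelander gives an updated vertex the value

$$
\begin{cases}
0&\text{if its mark is 0 or some neighbour has value 1,}\\
1&\text{if its mark is 1 and all neighbours have value 0,}\\
?&\text{otherwise.}
\end{cases}\tag{1}
$$

We consider only states in which all neighbours of a 1 are 0. Rule (1) preserves this property. It creates a ? only next to another ?, and on states without ? it is the Gibbs sampler. Replacing initial values by ? can only enlarge the set of ?'s at later times (Lemma 2.3 of HÄGGSTRÖM and NELANDER 1998).

Finally, $P(T_*\le t)$ is the probability that $X$, started with ? everywhere, has no ? after $t$ updates. For a sweep we take $t$ to be a multiple of $|V|$ here. It therefore suffices to run $X$ forwards.

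Write $p_t=p(1-e^{-t})$. Under random updating, this is the probability that a vertex has mark 1 at time $t$ from an update after time 0. For fixed $r\ge0$ and $j\to\infty$,

$$
\int_0^1(1-p_t)^j\,dt=\frac{1+o(1)}{jp},\qquad
\int_0^1t^r(1-p_t)^j\,dt=O(j^{-r-1}),\qquad
\sup_{t\ge1}(1-p_t)^j=e^{-\Omega(j)}.\tag{2}
$$

### 2.2. Gadgets

A *gadget* is a finite graph $H$ with a nonempty vertex subset $A$. We attach two further vertices $z,z'$, each adjacent to all of $A$. Call $A$ *doubtful* if it contains a ? and no 1.

The *test process* starts at an update of $z$, with $H$ distributed according to its own hard-core measure. If $A$ contains a 1, then $z$ is held at 0 forever. Otherwise $z$ is held at ? until its first later update with mark 0, and at 0 from then on. The vertex $z'$ is held at 0 throughout, and $H$ follows (1).

**Definition 2.1.** *The **susceptibility** $\chi$ of a gadget under a scheme is the expected number of update times of $z'$ at which $A$ is doubtful in the test process.*

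Once $z$ is 0, all ?'s disappear as soon as the vertices of $H$ have all received new marks equal to 0. Their lifetime thus has an exponential tail, and $\chi<\infty$. For a sweep, $\chi$ depends only on the ordering of $H\cup\{z,z'\}$, so it takes finitely many values.

### 2.3. Chains

Given a gadget and integers $m,k$, the *chain* of length $n$ consists of $n$ *cells* $C_1,\dots,C_n$, each a complete graph on $m$ vertices, with a *link* between any two consecutive cells. Link $i$ consists of

- a copy of $H$;
- a *gate* $z_i$ adjacent to all of $C_i$ and of $A$, and a gate $z_i'$ adjacent to all of $C_{i+1}$ and of $A$;
- $k$ *leaves* (vertices of degree one) attached to each gate.

A scheme on the chain gives each link two susceptibilities, one for each choice of which gate plays the part of $z$.

**Theorem 2.2.** *Fix $a>0$, a gadget, and numbers $0<\chi_-<\chi_+$. There are $m,k$ and $c,C>0$ such that the following holds for all large $n$ and every scheme on the chain of length $n$.*

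*(i) If all susceptibilities are at most $\chi_-$, then $E\,T_*\le Cn\log n$.*

*(ii) If all susceptibilities are at least $\chi_+$, then $P(T_*\le e^{cn})\le e^{-cn}$.*

*(iii) The Gibbs samplers started from all independent sets, and driven by the same updates and marks, coalesce after at most $Cn\log n$ updates on average.*

The idea is that a cell keeps its ?'s for a long time, and passes them on only if both gates of a link open at nearly the same moment. The susceptibility determines how often this succeeds.

## 3. Two gadgets

### 3.1. A gadget that favours sweeps

**Proposition 3.1.** *Let $H$ be a single edge and let $A$ consist of both its vertices. Then*

$$
(1+2a)\chi=\begin{cases}
2a&\text{under random updating,}\\[2pt]
2a-\dfrac{ap^2}{1+p}\ \text{ or }\ 2a-\dfrac{ap^3}{1+p}&\text{under a sweep.}
\end{cases}
$$

**Proof.** Initially $H$ is empty with probability $1/(1+2a)$, and we condition on this.

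Under random updating, $\chi$ is an expected doubtful time. Let $f_i$ and $g_i$ be the expected remaining doubtful times when $H$ has $i$ ?'s and no 1, with $z$ equal to ? and to 0 respectively. Then

$$(1+p)g_1=1+pg_2,\qquad 2qg_2=1+2qg_1,$$

so $g_1=1+a/2$ and $g_2=3/2+a$. Moreover,

$$(2p+q)f_0=2pf_1,\qquad (p+2q)f_1=1+qf_0+pf_2+qg_1,\qquad 3qf_2=1+2qf_1+qg_2.$$

The solution is $(f_0,f_1,f_2)=(2a,\,2a+1,\,2a+3/2)$.

Under a sweep, let $b_1,b_2,\dots$ be the marks of the successive updates in $H$. The vertex $z$ is ? during the first $2R$ of them, where $R\ge1$ is geometric with mean $1/q$. After the $i$th update, $A$ is doubtful exactly when

- $b_1=1$, if $i=1$;
- $b_{i-1}=1$ or $b_i=1$, if $2\le i\le2R$;
- $b_{2R}=\dots=b_{i-1}=1$, if $i>2R$.

Depending on its position in the order, $z'$ inspects either the even or the odd values of $i$. The two expected counts are

$$\frac{1-q^2}{q}+\frac{p^2}{1-p^2}\qquad\text{and}\qquad p+\frac{p(1-q^2)}{q}+\frac{p}{1-p^2},$$

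which simplify to the stated values. ∎

### 3.2. A gadget that favours random updating

We first describe the Gibbs sampler on a complete graph $K_j$ under a sweep. Number the updates consecutively, and let $\tau_0<\tau_1<\cdots$ be those that assign the value 1. The particle placed at $\tau_r$ blocks the next $j-1$ updates, after which the first mark 1 succeeds. Hence

$$\tau_{r+1}=\tau_r+j+\gamma_{r+1},\tag{3}$$

where the $\gamma_r$ are independent and $P(\gamma_r=g)=pq^g$ for $g\ge0$.

**Proposition 3.2.** *Let $H=K_j$ and let $A$ be a single vertex $u$. Put $\chi_0=aq^{1-j}/(j(1+ja))$. As $j\to\infty$ with $a$ fixed,*

$$\chi\le\chi_0\big(1-j^{-1}+o(j^{-1})\big)\quad\text{under random updating,}$$

$$\chi\ge\chi_0\big(1-O(j^{-2})\big)\quad\text{uniformly over all sweeps.}$$

**Proof.** An *ignition* is an update of $u$ with mark 1 at which $z$ is ? and all other vertices of $H$ are 0. It starts an *excursion* of the set $Y$ of ?'s in $H$, from $Y=\{u\}$. During the excursion an updated vertex is put in $Y$ exactly when its mark is 1. The excursion ends at the first update of a vertex that is the sole element of $Y$. That update either is a new ignition or leaves $H$ without ?'s.

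The law of an excursion does not depend on the past. Therefore

$$\chi=\Gamma\cdot EN,$$

where $N$ is the number of ignitions, and $\Gamma$ is the expected number of updates of $z'$ in one excursion at which $u\in Y$.

*Step 1: under every scheme, $\Gamma=q^{1-j}/j+O(1)$.* For a sweep we may space the updates of $H$ equally without changing the cyclic order. Consider the stationary process of marks on $H$, and cut it at the updates with mark 1 at which all other marks are 0. These occur at rate $jpq^{j-1}$. Up to a relabelling of the vertices, each piece is an excursion followed by a possibly empty period in which all marks are 0. The renewal-reward theorem gives, for one excursion,

$$E\int|Y_t|\,dt=\frac{jp}{jpq^{j-1}}=q^{1-j}.$$

Each update of a vertex $v$ before the end of the excursion puts $v$ in $Y$ with probability $p$. It then stays there until its next update, which takes mean time 1. The expected number of these updates is within $O(1)$ of the mean length of the excursion. So the mean times that different vertices spend in $Y$ differ by $O(1)$. Finally, $z'$ is updated once on average between consecutive updates of $u$, so $\Gamma$ is the mean time that $u$ spends in $Y$. This proves the claim.

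*Step 2: sweeps.* Let $\sigma_i$ be the value of $u$ after its $i$th update in the stationary Gibbs sampler on $H$ alone, with $\sigma_0$ the initial value. The test process agrees with this sampler until the first ignition. The vertex $z$, if initially ?, is still ? at the $i$th update of $u$ with probability $p^{i-1}$. Thus

$$P(N\ge1)=\sum_{i\ge1}p^{i-1}P(\sigma_0=\dots=\sigma_{i-1}=0,\ \sigma_i=1).$$

By stationarity, the last probability equals $P(\sigma_0=1,\ \sigma_1=\dots=\sigma_i=0)$. We have $P(\sigma_0=1)=a/(1+ja)$. Given $\sigma_0=1$, equation (3) shows that $\sigma_1=\dots=\sigma_i=0$ whenever $\gamma_1\ge1$ and $\gamma_1+\dots+\gamma_i<j$. By a second moment bound, this has probability at least $q-O(i^2/j^2)$. Summing over $i$,

$$EN\ge\frac a{1+ja}\big(1-O(j^{-2})\big).$$

*Step 3: random updating.* Suppose $z$ is ?. Let $x$ be the expected number of future ignitions when $H$ is empty, and let $y$ be the same quantity just after an ignition. Both are at most $a$. When a vertex other than $u$ has value 1, the quantity is $x/2$, since that vertex and $z$ each drop to 0 at rate $q$. Hence

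$$(jp+q)x=(j-1)p\,\frac x2+p(1+y),$$

which gives $x=O(1/j)$ and

$$EN=\frac{1+(j-1)a/2}{1+ja}\,x=\frac a{1+ja}\,(1+y)\,\frac{2+(j-1)a}{2+(j+1)a}.\tag{4}$$

Let $w$ be the probability that an excursion ends while $z$ is still ?. An excursion ends at rate 1 when $|Y|=1$. Separating the case $Y=\{u\}$ from the others and using (2),

$$w\le\int_0^\infty e^{-qt}\Big[(1-p_t)^{j-1}+jt^2(1-p_t)^{j-2}\Big]dt=\frac{1+o(1)}{jp}.$$

The final update of an excursion is an ignition only if its mark is 1. So $y\le pw(1+y)+wx$, whence $y\le(1+o(1))/j$. The last factor in (4) is $1-2/j+O(j^{-2})$, and therefore

$$EN\le\frac a{1+ja}\big(1-j^{-1}+o(j^{-1})\big).$$

The relative error in Step 1 is exponentially small, so both assertions follow. ∎

**Proof of Theorem 1.1.** For (a), use the gadget of Proposition 3.1. Apply Theorem 2.2 with $\chi_-$ the largest susceptibility of a sweep and $\chi_+$ that of random updating. For (b), fix a large $j$ in Proposition 3.2, and take $\chi_-$ to be the susceptibility of random updating and $\chi_+$ the smallest one of a sweep. Part (c) follows from (iii) and the coupling inequality.

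To represent the chains by intervals, let each gate overlap one end of its cell and one end of $A$, with its leaves placed disjointly in between. In the second gadget, place the vertices other than $u$ in the middle of the interval of $u$. ∎

## 4. Comparison with the contact process

In the graphical representation of the contact process on $\mathbb Z$, *cures* occur at each site at rate 1, and *arrows* occur along each directed edge at rate $\lambda$. An *active path* moves forwards in time, may follow arrows, and meets no cure. We use two classical facts about the critical value $\lambda_c\in(0,\infty)$; see DURRETT and GRIFFEATH (1983) and Section VI.3 of LIGGETT (1985).

**(C1)** If $\lambda<\lambda_c$, the probability that an active path from a given point lasts for time $u$ decays exponentially in $u$.

**(C2)** If $\lambda>\lambda_c$, there is an $\alpha>0$ such that for every $\eta>0$, with probability tending to 1 as $L\to\infty$, an active path crosses $\{(i,u):|i-\alpha u|\le\eta L,\ 0\le u\le L\}$ from bottom to top without leaving it.

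Choose $\kappa$ with $\kappa\chi_-<\lambda_c<\kappa\chi_+$. For a large integer $r$, let $m$ be an integer of the same parity as $r$ within distance 1 of $(\kappa q^r)^{-1/2}$, and let $k=(m-r-2)/2$. Put

$$\varepsilon=q^k,\qquad h=mpq^{m-1}.$$

As $r\to\infty$ we have $k\sim m/2$ and

$$\frac{p^2\varepsilon^2}{(1+ma)h}\sim\frac{q^{2k+2-m}}{m^2}\longrightarrow\kappa.\tag{5}$$

In particular, $h$ is of order $\varepsilon^2/m$. Asymptotic statements below refer to this limit, and are uniform in $n$ and in the scheme. The contact process will appear on the time scale $1/h$. We also use three much shorter scales,

$$\ell=\log^2m,\qquad S=\sqrt m,\qquad W=m^5.$$

### 4.1. Cures, openings and arrows

On each cell and each copy of $H$, let $F$ be the stationary Gibbs sampler of that subgraph alone, driven by the given updates and marks since time $-\infty$. It is well defined because all marks of the subgraph vanish simultaneously at arbitrarily early times.

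A cell is *saturated* if it contains a ?, and its vertices have value ? where $M=1$ and value 0 where $M=0$. A *cure* is an update of a vertex that, just before the update, was the only vertex of its cell with $M=1$. By (1), **a saturated cell stays saturated until its next cure.**

A gate is *quiet* if it has value 0 and $X=M$ on its leaves. An *opening* is an update of a gate with mark 1 at which all its leaves have $M=0$. By (1), **a quiet gate stays quiet until it has an opening at which no neighbour has value 1.** An opening is *live* if at that time $F\equiv0$ on the cell adjacent to the gate.

We need an event that restores quietness. Given a gate and a time $s$, let $s'$ be the first update of the gate after $s$ with mark 0. The gate *closes after $s$* if

- $s'<s+\ell$, and every leaf is updated in $(s',s+\ell]$;
- at each update of the gate in $(s',s+\ell]$, some leaf has $M=1$ from an update after $s'$.

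Whatever the state at time $s$, the gate is then 0 throughout $[s',s+\ell]$ and quiet at time $s+\ell$. We call $[s,s+\ell]$ a *closing interval*.

Similarly, a copy of $H$ is *cleared* in a time interval if, at some moment of it, all its vertices have $M=0$ from updates in that interval. At that moment $X=F\equiv0$ on the copy.

Finally, consider a link between cells $C$ and $C'$, with gate $z$ next to $C$ and gate $z'$ next to $C'$. An *arrow* from $C$ to $C'$ at time $t$ is a pair $(s,t)$ with $0<t-s\le S$ such that

- $z$ has an opening at $s$, and $z'$ has a live opening at $t$;
- $A$ is doubtful at time $t$ in the test process started at time $s$ from $F_s$.

The arrow *takes* if, from the next update of $z'$ until time $t+W$, at least two vertices of $C'$ always have $M=1$ from updates after $t$.

Cures, openings and arrows depend only on the updates and marks, and not on $X$.

### 4.2. Tame boxes

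A *box* is a set $I\times[t_0,t_1]$, where $I$ is an interval of cells. The conditions below concern the cells within distance 3 of $I$ and the links between them. Their cures and openings during $[t_0,t_1]$ are called *events*.

**(T1)** In every interval of length $W$ within $[t_0-W,t_1]$, each vertex is updated, each gate has a closing interval, and each copy of $H$ is cleared. Also, on each cell taken alone, the Gibbs samplers started from all states at the beginning of the interval have merged by its end.

**(T2)** No interval of length $20W$ contains a cure together with another event. Nor does it contain three openings of which any two at the same gate are more than $S$ apart. No event occurs within $4W$ of $t_0$ or $t_1$. At time $t_0$ each cell has a vertex with $M=1$.

Order the events in time, and split them into *clusters* at the gaps longer than $4W$. Under (T2), a cluster lasts less than $10W$, and it is either a single cure or a set of openings of at most two gates. Call it an *encounter* if both gates of one link open. In an encounter, the openings of each gate lie within $S$ of each other.

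**(T3)** Every encounter that contains a live opening is of one of two kinds.

- *Distant:* all openings of one gate precede those of the other by more than $S$. In between, the earlier gate has a closing interval, after which $H$ is cleared.
- *Clean:* each gate opens once, the two openings are at most $S$ apart, and each gate closes after its opening.

**(T4)** Every arrow takes.

The box is *tame* if (T1)–(T4) hold. By (T1), tameness, and the cures and arrows of a tame box, are determined by the updates and marks of the cells and links concerned during $[t_0-W,t_1]$.

**Lemma 4.1.** *Consider a box with $|I|$ bounded and $t_1-t_0=\tau/h$, where $\tau$ is fixed. It is tame with probability tending to 1. Its cures and arrows can be coupled with independent Poisson processes so that, with probability tending to 1, the two sets of points match up to time shifts of at most 1. The Poisson rates are $h$ for the cures of a cell, and $\kappa\chi h$ for the arrows along a directed link of susceptibility $\chi$.*

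**Proof.** By *rate* we mean expected number per unit time. Anything of rate $o(h)=o(\varepsilon^2/m)$ is absent from the box with probability tending to 1.

*Basic estimates.* Cures of a cell have rate $h$, and openings of a gate have rate $p\varepsilon$, under every scheme.

Given the past at time $s$, a gate fails to close after $s$ with probability $O(1/m)$. Indeed, the first requirement fails with probability $O(ke^{-\Omega(\ell)})$. The second fails with probability at most $\int_0^\ell(1-p_t)^kdt$ under random updating, and at most $\ell q^k$ under a sweep.

The same calculation bounds the expected number of further openings of a gate in the time $20W$ after an opening. Hence

$$\text{pairs of openings of one gate within time }20W\text{ have rate }O(\varepsilon/m).\tag{6}$$

Likewise, the expected number of further cures of a cell in the time $20W$ after a cure is $O(1/m)$. Under random updating it is at most

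$$\int_0^{20W}\big[(1-p_t)^{m-1}+mt(1-p_t)^{m-2}\big]dt,$$

and (2) applies. Under a sweep, a further cure requires $m-1$ new marks equal to 0.

*Condition (T1).* It suffices to treat $O(1/h)$ consecutive intervals of length $W/2$, and to show that each fails with probability $O(e^{-m^2})$. For updates, closing and clearing, this follows from independent trials in disjoint subintervals.

For merging, consider two states of a cell. Under random updating they merge within unit time with probability $\Omega(1/m)$. It is enough that the particle of one state stays in place, that the particle of the other state (if any) is removed, and that the next mark 1 in the cell falls on the first particle.

Under a sweep, the two samplers give two sequences (3) with $j=m$, and they merge when the sequences share a point. Until then, the sequences interlace and use disjoint sets of marks. Their difference is then a nondegenerate symmetric random walk confined to $(0,m)$. Such a walk leaves $(0,m)$ within $O(m^2)$ steps with probability at least $1/2$.

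In both cases the failure probability is $e^{-\Omega(W/m^2)}$. A union bound over the pairs of states gives (T1).

*Condition (T2).* Distinct cells and distinct gates with their leaves use independent marks. At a time more than $S$ after an opening, the leaves of that gate all have $M=0$ with conditional probability at most $(q+pe^{-S})^k\le2\varepsilon$. So the forbidden triples have rate $O(\varepsilon^3W^2)$. A cure accompanied by another event has rate $O(h\varepsilon W+h^2W+h/m)$. Both rates are $o(h)$. The remaining requirements fail with probability $O(\varepsilon W)$.

*Condition (T3).* Suppose first that the openings of the two gates are separated by more than $S$. By independent trials, the time $S$ after an opening lacks a closing interval followed by a clearing with probability $O(m^{-10})$. These violations have rate $O(\varepsilon^2Wm^{-10})=o(h)$.

Otherwise all openings of the encounter lie within $3S$ of each other. Call an opening *irregular* if its gate fails to close after it, or has another opening within $20W$ of it. By (6), irregular openings have rate $O(\varepsilon/m)$. A violation yields two openings, one of each gate and at most $3S$ apart, of which at least one is irregular and at least one is live. Given all updates and marks of the gates and leaves, an opening is live with probability $1/(1+ma)$. These violations therefore have rate

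$$O\Big(\frac\varepsilon m\cdot\varepsilon S\cdot\frac1m\Big)=O(hS/m)=o(h).\tag{7}$$

*The rate of arrows.* Given updates of $z$ at $s$ and of $z'$ at $t$, the two opening conditions, the liveness condition and the test process depend on disjoint sets of marks. Sum over the update times, or integrate in the case of random updating. The arrows along a directed link then have rate

$$p\varepsilon\cdot\frac{p\varepsilon}{1+ma}\cdot\chi^{(S)},$$

where $\chi^{(S)}$ is the susceptibility with the count stopped at time $S$. By (5), this is $(\kappa\chi+o(1))h$. In particular, the expected number of arrows in the box is bounded.

*Condition (T4).* It now suffices to show that an arrow takes with conditional probability tending to 1, given the past. Under a sweep, all of $C'$ is updated before $z'$ is updated again, and the failure probability is $O(m^2Wq^m)$.

Under random updating, $z'$ is updated within time $m^{-1/2}$ with probability $o(1)$. At any fixed later time, the probability of having at most two new marks equal to 1 in $C'$ is $e^{-\Omega(\sqrt m)}$. So the probability that their number is below two at time $t+m^{-1/2}$, or falls below two between then and $t+W$, is $O(We^{-\Omega(\sqrt m)})$.

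*Poisson approximation.* We use Theorem 2 of ARRATIA, GOLDSTEIN and GORDON (1989). Suppose that each of a family of indicators $J_\mu$ is independent of the collection of those outside a specified neighbourhood of $\mu$. The theorem bounds the total variation distance from independent Poisson variables with the same means by a constant times

$$\sum EJ_\mu\,EJ_\nu+\sum_{\mu\ne\nu}E(J_\mu J_\nu),$$

both sums being over neighbouring pairs.

Take one indicator for each unit time interval and each type of cure or arrow. Outside an event of vanishing probability, by the estimates for (T1), each agrees with a function of the updates and marks in the preceding time $2W$. Use these functions, and call two indicators neighbours if their times differ by at most $3W$. The first sum is $O(hW)=o(1)$.

In the second sum, pairs involving a cure have rate $o(h)$, by the estimates for (T2). Pairs of arrows in different links have rate $O(\varepsilon^4S^2W)$. Two distinct arrows in the same link require one of its gates to open twice. By (6) and the independence of the two gates, such pairs have rate $O(\varepsilon^2S/m^2)$, as in (7). So the second sum is $o(1)$. The same bounds show that, with probability tending to 1, no unit interval contains two points, and that the total difference between the expected counts and the means of the indicators is $o(1)$. The lemma follows. ∎

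The next lemma is deterministic. A time $t\in[t_0+3W,t_1]$ is *calm* if there is no event in $[t-3W,t]$. In a tame box, each cluster is immediately preceded by calm times, and is followed by a calm time before the next cluster.

**Lemma 4.2.** *Let the box be tame, and let $X$ be started at time $t_0$ or earlier.*

*(a) At a calm time, all gates concerned are quiet, and $X=F$ on the copies of $H$. Each cell within distance 2 of $I$ is either saturated or equal to $F$.*

*(b) Compare the calm times before and after a cluster. A cell of $I$ that has a cure ends unsaturated. A cell of $I$ that receives an arrow from a saturated cell is saturated by time $W$ after the arrow, and ends saturated. No other cell of $I$ changes its status.*

*(c) Let $C_i$ belong to $I$, and suppose that no cell within distance 2 of it is saturated at a calm time. Then, until the calm time after the next cluster, the values on $C_i$ and link $i$ are 0 or 1, and do not depend on the initial state.*

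**Proof.** (a) Let $t$ be calm. By (T1), the gates are quiet throughout $[t-2W,t]$. Each copy of $H$ is cleared during $[t-2W,t-W]$, and agrees with $F$ afterwards.

Suppose a cell contains a ? throughout $[t-2W,t-W]$. Then it contains no 1 in this period, and each of its updates with mark 1 produces a ?. It is therefore saturated at $t-W$, and hence at $t$. Otherwise the cell is free of ?'s at some moment of this period. It then evolves as an isolated Gibbs sampler, and merges with $F$ by time $t$.

(c) At most two gates open in the next cluster. So among the three nearest gates on either side of the union of $C_i$ and link $i$, one stays at 0 (unless the chain ends first). By (a), the region between these two gates starts from a state that has no ? and is determined by the marks. The claim follows.

(b) If the cluster is a cure, all gates stay quiet, and the cure removes the last ? of its cell, if there is one. If the cluster consists of openings, saturated cells stay saturated. It remains to follow an unsaturated cell $C'$ through a cluster of openings.

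Gates that do not open stay at 0. Thus no ? can reach $C'$ unless the cluster is an encounter on the link between $C'$ and a saturated cell $C$. Assume that it is, and name the gates $z,z'$ as in Section 4.1. If no opening of $z'$ is live, then $z'$ stays quiet, $C'$ stays equal to $F$, and no arrow enters $C'$. Otherwise (T3) applies.

A distant encounter contains no arrow. If $z$ opens first, then $z$ is quiet and $H$ is free of ?'s before $z'$ opens. If $z'$ opens first, it is quiet again before $z$ opens. In neither case does a ? reach $C'$.

In a clean encounter, let $z$ open at $s$ and $z'$ at $t$. If $t<s$, no neighbour of $z'$ is ? at time $t$.

Suppose $s<t$. At time $s$ the gate $z$ has a neighbour in $C$ with value ?, and its leaves are 0. It therefore becomes ? if $A$ contains no 1, and stays quiet otherwise. In the first case it remains ? until its first mark 0, and is 0 afterwards because it closes. Hence $H$ follows the test process during $[s,t)$. At time $t$, the leaves of $z'$ and all of $C'$ are 0.

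In both cases, then, $z'$ becomes ? at time $t$ exactly when there is an arrow from $C$ to $C'$. If $z'$ becomes 0, it stays quiet. If it becomes 1, it remains 1 until its first mark 0, and then closes. Either way no ? reaches $C'$.

If there is an arrow, it takes. Every vertex of $C'$ updated in $(t,t+W]$ then has a neighbour with value ?, first $z'$ and later another vertex of $C'$, and it has no neighbour with value 1. By (T1), $C'$ is saturated at time $t+W$. ∎

In (b) it is enough that the source of the arrow is saturated at the moment of the arrow. Indeed, one of the two cells must then have been saturated before the cluster, and if it was the target, the target stays saturated.

### 4.3. Proof of Theorem 2.2

Use the rescaled time $u=ht$, and define active paths by the cures and arrows of Section 4.1. By Lemma 4.1, in a box of fixed rescaled size they behave, with probability tending to 1, like those of a contact process with arrow rates $\kappa\chi$.

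We use the standard block arguments (DURRETT 1984). The block events below have a range of dependence that is bounded independently of the block size $L$ and of $m$. We choose first $L$, and then $m$, so large that their probabilities are close enough to 1. One value of $m$ serves for all three parts and all schemes.

*Part (i).* For integers $x$ and $y\ge1$, the *core* of the block $(x,y)$ consists of the cells and links with index in $[xL,(x+1)L]$, during the times $[yL,(y+1)L]$. Its box has indices $[(x-1)L,(x+2)L]\cap[1,n]$ and times $[(y-1)L,(y+1)L]$. Call the block *good* if the box is tame, and no active path in it lasts for time $L/2$ or travels a distance $L/2$.

The limiting arrow rates are at most $\kappa\chi_-<\lambda_c$. For a small fixed $\eta>0$, (C1) and a union bound make paths lasting time $\eta L$ unlikely. A Poisson tail bound does the same for paths travelling $L/2$ in a shorter time. So blocks are good with probability as close to 1 as we wish.

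By Lemma 4.2(b), a cell that is saturated at a calm time is the endpoint of an active path from the bottom or a side of the box. In a good block, no cell within distance 2 of the core is therefore saturated at a calm time after $(y-\frac13)L$. By Lemma 4.2(c), the core contains no ?.

Every ? can be traced back to time 0 through ?'s at the same or adjacent vertices. A ? at time $yL$ thus requires a self-avoiding path of at least $y-1$ blocks that are not good, diagonal steps being allowed. Counting these paths and using the finite range of dependence bounds its probability by $O(n2^{-y})$.

All ?'s therefore vanish within time $O(\log n)$ with probability at least $1/2$, from any initial state. Repeating the attempt gives expected time $O(\log n)$, that is, $O(n\log n)$ updates.

*Part (iii).* For trajectories without ?'s no cell is saturated. By Lemma 4.2(c), all of them agree in the core of any block whose box is tame. Disagreements can be traced back to time 0 in the same way as ?'s. The argument of (i) applies with "tame" in place of "good".

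*Part (ii).* By monotonicity, we may start $X$ with ? where $M_0=1$ and with 0 elsewhere. Let $\alpha$ be given by (C2) for $\lambda=\kappa\chi_+$. For $x+y$ even and $y\ge1$, consider the two tubes

$$\Big\{(i,u):\ \Big|\frac i{\alpha L}-\frac x2\mp\Big(\frac uL-y\Big)\Big|\le\frac1{20},\quad \Big|\frac uL-y\Big|\le1\Big\}.$$

We use only those $x$ for which the tubes lie inside the chain. Call $(x,y)$ *open* if each tube is crossed from bottom to top by an active path, and the smallest box containing both is tame. By (C2) and Lemma 4.1, this has probability as close to 1 as we wish.

The two crossings of an open site meet within time $L/20$ of $yL$. If $(x+1,y+1)$ is also open, its left-moving crossing meets the right-moving crossing of $(x,y)$ within time $L/20$ of $(y+\frac34)L$. The symmetric statement holds for $(x-1,y+1)$. An oriented path of open sites from level 1 to level $y$ therefore gives an active path from time 0 to time $yL$, all of whose arrows lie in tame boxes.

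The first cell of this path is saturated at time 0, by (T2). Each saturated cell on the path stays saturated until the path leaves it, since it meets no cure. By Lemma 4.2(b), the next cell is saturated within unscaled time $W$ of the arrow. The following arrow of the path comes more than $4W$ later, because a cluster contains at most one arrow. By induction, $X$ has not lost all its ?'s by time $yL$.

The sites form a strip of width $\Theta(n)$. The contour argument for finitely dependent oriented percolation of high density (DURRETT 1984, Section 10) shows that the probability of having no open oriented path from level 1 to level $y$ is at most $ye^{-\Omega(n)}$. Indeed, a blocking contour must cross the strip, and it has $O(y)$ possible starting points. Take $y=e^{c'n}$ with $c'>0$ small. The number of updates by that time is at least $e^{cn}$, for some $c>0$, except with probability $e^{-\Omega(n)}$. Decreasing $c$ if necessary proves (ii). ∎

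### 4.4. Concluding remarks

Häggström and Nelander also suggested starting the upper process in a dominating chain instead of the maximal state. For the hard-core model the natural choice is $M$. The lower bounds above were proved from exactly that initial state, so this modification leaves them intact.

Our graphs are tuned to the activity, and their degrees are large constants that we have not estimated. The results do not cover sweeps whose order changes from round to round. They also leave open whether the two schemes can differ exponentially on the 8-neighbour square lattice simulated by Häggström and Nelander.

## References

ARRATIA, R., L. GOLDSTEIN and L. GORDON (1989), Two moments suffice for Poisson approximations: the Chen–Stein method, *Annals of Probability* **17**, 9–25.

DURRETT, R. (1984), Oriented percolation in two dimensions, *Annals of Probability* **12**, 999–1040.

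DURRETT, R. and D. GRIFFEATH (1983), Supercritical contact processes on $\mathbb Z$, *Annals of Probability* **11**, 1–15.

GAITONDE, J. and E. MOSSEL (2024), Comparison theorems for the mixing times of systematic and random scan dynamics, arXiv:2410.11136.

HÄGGSTRÖM, O. and K. NELANDER (1998), Exact sampling from anti-monotone systems, *Statistica Neerlandica* **52**, 360–380.

HÄGGSTRÖM, O. and K. NELANDER (1999), On exact simulation of Markov random fields using coupling from the past, *Scandinavian Journal of Statistics* **26**, 395–411.

HE, B., C. DE SA, I. MITLIAGKAS and C. RÉ (2016), Scan order in Gibbs sampling: models in which it matters and bounds on how much, *Advances in Neural Information Processing Systems* **29**.

HUBER, M. (2004), Perfect sampling using bounding chains, *Annals of Applied Probability* **14**, 734–753.

HUBER, M., E. VILLELLA, D. ROZENFELD and J. XU (2012), Bounds on the artificial phase transition for perfect simulation of hard core Gibbs processes, *Involve* **5**, 247–255.

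KENDALL, W.S. (1998), Perfect simulation for the area-interaction point process, in *Probability Towards 2000* (L. Accardi and C.C. Heyde, eds), Springer, New York, 218–234.

LIGGETT, T.M. (1985), *Interacting Particle Systems*, Springer, New York.

PERES, Y. and P. WINKLER (2013), Can extra updates delay mixing?, *Communications in Mathematical Physics* **323**, 1007–1016.

PÉRON, L. and L. BUDZYNSKI (2026), Perfect sampling of Ising spin glasses with bounding chains, arXiv:2610.37300.

PROPP, J.G. and D.B. WILSON (1996), Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures and Algorithms* **9**, 223–252.

ROBERTS, G.O. and J.S. ROSENTHAL (2015), Surprising convergence properties of some simple Gibbs samplers under various scans, *International Journal of Statistics and Probability* **5**, 51–60.
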